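# Exact Worst-Case Cluster Stability under Weak and Strong Laplace Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Laplace noise that protects a load profile may also move it to another k-means cluster. Wang, Luo and Wu bounded the probability of staying in the original cluster and asked for a tighter bound. For $K$ fixed unit-norm centers, we determine the best dimension-free bound in two regimes, in terms of the margin $t$, the distance to the cluster boundary divided by the noise scale. For $K\ge3$ and $t\ge\log(50K)$, it is a minimum over an explicit three-parameter family of polyhedra. If also $K$ is odd and $e^t\ge4Kt$, it equals $(1-e^{-t})^{(K-1)/2}$. For large $t$, this formula stops being valid at $Kte^{-t}=2+o(1)$. For $K\ge4$ and $t$ below a small absolute constant, the best bound is the Gaussian measure of a regular simplex. In general we determine only its logarithm, up to a constant factor. In dimension $T\ge\max(K,7)$, the earlier bound is improved at every noise level.**

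***Index Terms*—Cluster Stability, Differential Privacy, Laplace Measure, Extremal Polyhedra.**

## I. Introduction

Electricity providers group consumers by the shape of their daily load, and use the groups to set tariffs and plan demand response. The same readings reveal private habits. Differential privacy (DP) protects them by adding Laplace noise.

The protection has a price, since a noisy profile may receive the wrong label. Wang, Luo and Wu [1] call the probability of keeping the label *cluster stability*. For noise scale $\lambda$ and $T$ readings, their Theorem 2 bounds it below by $C_0\lambda^{-T+1}e^{-C/\lambda}$. This expression tends to $0$ as the noise vanishes, whereas the stability tends to $1$. They leave a tighter bound as an open problem.

We ask for the best bound that depends only on the number of clusters and the consumer's margin. We find it exactly for weak noise and for sufficiently strong noise. Under weak noise, the faces of the worst cluster nearly align with the coordinate axes. Under strong noise, they form a regular simplex spread over many coordinates.

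### A. Related Works

Two lines of research bear on this question. The first designs private k-means algorithms [3], [4]. Its guarantees concern the clustering cost rather than the label of one consumer.

The second estimates the Laplace measure of convex sets. Li and Tkocz [5] give tail bounds for weighted Laplace sums with the correct leading exponent. Eskenazis, Nayar and Tkocz [6] prove a correlation inequality for symmetric convex sets. Both yield stability bounds, but neither identifies the worst cluster, which need not be symmetric. We borrow from both the use of Gaussian mixtures.

The closest exact result is for Gaussian noise. Mulgund [7] proved a conjecture of Balitskiy, Karasev and Tsigler [8]: among intersections of a given number of half-spaces containing a centered ball, the regular simplex has the least Gaussian measure, at every radius. We show that for Laplace noise the answer depends on the radius. Our weak-noise proof shares with [7] the plan of combining induction with first-order conditions at a minimizer. Our strong-noise proof extends the inequality of [7] to unequal variances at small thresholds, by a different argument.

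Section II sets up the model, and Section III states the results. Section IV evaluates them, and Section V concludes. Proofs are in the Appendix.

## II. Clustering Model for Behavior Analysis

### A. Overview of the Setting

A consumer has a nonzero profile $d\in\mathbb R^T$ with nonnegative entries. The Laplace mechanism releases $d+\lambda L$, where $L$ has independent coordinates with density $\frac12e^{-|x|}$. It is $\epsilon$-DP when $\lambda$ is the $\ell_1$ sensitivity divided by $\epsilon$ [2]. We write $\mu$ for the law of $L$ in any dimension and $|\cdot|$ for the Euclidean norm.

As in the proof in [1], the released profile is scaled to unit length and assigned to the nearest of $K$ fixed centers. Throughout, $m=K-1$.

**Assumption 1.** The centers $c_0,\dots,c_m$ are distinct unit vectors with positive entries, and $c_0$ is the unique center nearest to $d/|d|$.

Put $a_i=(c_i-c_0)/|c_i-c_0|$ and $t_i=-\langle a_i,d\rangle/\lambda>0$. The cluster stability is
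$$PL=\mu\{x:\langle a_i,x\rangle\le t_i,\ 1\le i\le m\}.\tag{1}$$

**Remark:** Unit length is implicit in the estimate of a spherical cap in [1]. For unnormalized profiles and arbitrary centers, (1) still holds, with $\lambda t_i$ the distance from $d$ to the $i$th bisector. Theorems 1–3 therefore cover that model too.

### B. Margin versus Worst-Case Stability

The *margin* is $\min_it_i$. In terms of the cluster radius $r=\frac12\min_{i\ge1}|c_i-c_0|$ of [1], the identity $-\langle a_i,c_0\rangle=|c_i-c_0|/2$ gives
$$\min_it_i\ge\frac{|d|}{\lambda}\Big(r-\Big|\frac d{|d|}-c_0\Big|\Big).\tag{2}$$

**Definition 1.** For $t>0$, let $W_K(t)$ be the infimum of $PL$ over all dimensions and all instances with $K$ centers and margin at least $t$.

A *$t$-cell* with $m$ faces is a set $\{x:\langle b_i,x\rangle\le t,\ i\le m\}$ with unit normals $b_i$. Then $W_K(t)$ is the infimum of $\mu$ over such cells.

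Indeed, the set in (1) contains a $t$-cell. Conversely, we may assume that the $b_i\in\mathbb R^N$ are distinct. Pad them with zeros to any dimension $T>N$, and let $\mathbf e$ be the last coordinate vector. Take a rotation $O$ such that $O\mathbf e$ has positive entries, and set
$$c_0=O\mathbf e,\qquad c_i=O(\mathbf e\cos\phi+b_i\sin\phi),\qquad d=\lambda t\,c_0/\sin(\phi/2).$$
For small $\phi>0$, Assumption 1 holds and every $t_i$ equals $t$. As $\phi\to0$ and then $O\to I$, we have $a_i\to b_i$, so $PL$ tends to the measure of the cell.

## III. Main Results

We first give an elementary bound for all noise levels and compare it with [1]. We then state the exact results.

### A. Revisit the Earlier Bound

Let $\psi(t)$ equal $t/2$ on $[0,2/\sqrt3]$ and $1-e^{-t}$ on $[4,\infty)$, with linear interpolation in between.

**Proposition 1.** Under Assumption 1, $PL\ge\prod_i\psi(t_i)$. For all $t>0$,
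$$\psi(t)^m\le W_K(t)\le(1-e^{-t})^{\lfloor m/2\rfloor}.\tag{3}$$

For $K\ge3$, this determines $\log W_K(t)$ up to an absolute factor.

The bound in [1] requires a number $\tau>0$ such that $\tau s\ge d$ coordinatewise for every unit vector $s$ with $|s-c_0|\le r$. With $V_{T-1}$ the volume of the unit ball of $\mathbb R^{T-1}$, that bound is
$$\frac{V_{T-1}}{2\sqrt T}\Big(\frac{\tau r}{2\lambda}\Big)^{T-1}e^{-C/\lambda},\qquad C=\tau\sqrt T-\|d\|_1.\tag{4}$$

**Corollary 1.** Suppose Assumption 1 holds, such a $\tau$ exists, and $K\le T$. For all $\lambda>0$ and $K-1\le j\le T-1$,
$$PL\ge\Big(\frac{\tau r}{2\lambda}\Big)^je^{-C/\lambda}.\tag{5}$$

**Remark:** The case $j=T-1$ multiplies (4) by $2\sqrt T/V_{T-1}$. This factor exceeds $1$ for $T\ge7$ and $10^{12}$ for $T=48$. The proof also shows that, for $T=48$ and any such $\tau$, (4) is below $10^{-44}$ at every $\lambda$. The theorems below do not need $\tau$.

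### B. Cluster Stability under Weak Noise

For integers $k,l\ge0$ with $2k+l=m$ and real $\alpha,\beta$, let $Q_{k,l}(\alpha,\beta)$ be the $t$-cell of points $(y,z)\in\mathbb R^k\times\mathbb R^l$ satisfying
$$\begin{aligned}|y_i|-\alpha\sum_jz_j&\le t\sqrt{1+l\alpha^2}&&(i\le k),\\ z_j-\beta\sum_{j'\ne j}z_{j'}&\le t\sqrt{1+(l-1)\beta^2}&&(j\le l).\end{aligned}\tag{6}$$

**Theorem 1.** For each $M>0$ there is a constant $t(M)$ with the following property. Let $K\ge3$, and suppose that either

- (A) $t\ge\log(50K)$, or
- (B) $Ke^{-t}\le M$ and $t\ge t(M)$.

Then
$$W_K(t)=\min_{2k+l=m}\ \min_{\alpha,\beta}\ \mu\big(Q_{k,l}(\alpha,\beta)\big).\tag{7}$$
Every $t$-cell with $m$ faces and measure $W_K(t)$ has the form (6), up to signed permutations of coordinates and unconstrained coordinates. Instances approach the value (7) in every dimension $T\ge K$.

**Remark:** Condition (A) corresponds to guarantees of about 99% and above, for every $K$. By (3), condition (B) covers any fixed positive guarantee once $K$ is large.

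The next theorem identifies the minimizer and locates the point at which it changes.

**Theorem 2.** Let $K\ge3$.

(i) Suppose $e^t\ge K\max(50,4t)$. If $K$ is odd, the worst cell is a cube, and
$$W_K(t)=(1-e^{-t})^{(K-1)/2}.\tag{8}$$
If $K$ is even, the worst cell has $l=1$, and
$$W_K(t)=\min_\alpha\int_{-\infty}^t\Big(1-e^{-t\sqrt{1+\alpha^2}-\alpha z}\Big)_+^{(K-2)/2}\,\frac{e^{-|z|}}2\,dz.\tag{9}$$

(ii) Fix $\eta\in(0,2)$. For all sufficiently large $t$, depending only on $\eta$, and all odd $K$, formula (8) holds if $Kte^{-t}\le2-\eta$. If $Kte^{-t}\ge2+\eta$, then $W_K(t)$ is strictly smaller than (8).

### C. Cluster Stability under Strong Noise

Let $Z_1,\dots,Z_m$ be independent standard Gaussians with average $\bar Z$.

**Theorem 3.** There is an absolute constant $t_*>0$ such that, for all $K\ge4$ and $0<t\le t_*$,
$$W_K(t)=\Pr\Big(\max_i(Z_i-\bar Z)\le t\sqrt{\frac{m-1}{2m}}\Big).\tag{10}$$

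**Remark:** The lower bound holds in every dimension, and our examples approach it as $T\to\infty$. For fixed $K$, the right side is asymptotic to a positive multiple of $t^{K-2}$ as $t\to0$. Thus the optimal margin guarantee decays like $\lambda^{-(K-2)}$, while (4) decays like $\lambda^{-(T-1)}$. Our proof gives a very small $t_*$, which we do not compute.

## IV. Numerical Illustration and Practical Discussion

### A. Numerical Illustration

The study in [1] has $K=15$ and $T=48$. Here (8) is the exact worst case for all $t\ge6.63$. The table evaluates three upper bounds on the probability of changing cluster.

| Margin $t$ | Direction-free bound of [5], summed over faces | Proposition 1 | Exact worst case |
|---|---|---|---|
| 7 | $1.30\times10^{-1}$ | $1.27\times10^{-2}$ | $6.37\times10^{-3}$ |
| 10 | $9.08\times10^{-3}$ | $6.35\times10^{-4}$ | $3.18\times10^{-4}$ |

### B. Discussion about the Application

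A consumer can compute the margin from the published centers. Within its range, inverting (8) gives the largest $\lambda$ for which the margin alone certifies a desired stability.

For the system operator, the theorems show when a Gaussian approximation is safe. In the range of Theorem 3, Gaussian noise of the same variance gives exactly the right worst case. Under weak noise it is far too optimistic: at $K=15$ and $t=7$, it predicts a failure probability below $10^{-5}$.

## V. Conclusion

We determined the optimal margin guarantee for cluster stability under weak noise and under sufficiently strong noise. Its exact value at intermediate margins remains open, as does the optimum when $r$ is also prescribed. Like the theorem in [1], our results keep the centers fixed. Recomputing them from noisy data would require a further argument.

## Appendix

We use the following known facts. The $\mathcal E_j$ are independent exponentials of mean $1$.

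- (F1) For origin-symmetric convex sets, $\mu(A\cap B)\ge\mu(A)\mu(B)$ [6, Theorem 16].
- (F2) $L$ has the law of $(\sqrt{2\mathcal E_j}Z_j)_j$, with independent standard Gaussians $Z_j$ [6].
- (F3) For convex $f$, $\mathbb Ef(\sum w_j\mathcal E_j)$ is nondecreasing in the majorization order of $(w_j)$ [9].
- (F4) Marginals of log-concave functions are log-concave [10]. Under a log-concave law, linear functions satisfy $\mathbb E\ell^4\le C_1(\mathbb E\ell^2)^2$, with $C_1\ge1$ absolute [11].

For $|z|<1$, let $\mathbb E_z$ denote expectation under the law proportional to $e^{\langle z,x\rangle}d\mu$. Its coordinates are independent, and direct calculation gives
$$\mathbb Ee^{\langle z,L\rangle}\le\frac1{1-|z|^2},\qquad\mathbb E_zL_j=\frac{2z_j}{1-z_j^2},\qquad\operatorname{Var}_zL_j\le\Lambda(|z|^2),\tag{11}$$
where $\Lambda(w)=2(1+w)/(1-w)^2$. We put $p=e^{-t}/2$ and $\theta=mp$.

### A. Proofs for Proposition 1 and Corollary 1

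Write a unit vector as $a=n/|n|$ with $n=\mathbf e+v$. Here $\mathbf e$ is a signed coordinate vector with $\langle a,\mathbf e\rangle=\|a\|_\infty$, and $v\perp\mathbf e$. Put
$$w=|v|^2,\qquad h=t|n|-\langle v,L\rangle,\qquad Y=e^{t-h},\qquad A=\{x:\langle a,x\rangle>t\}.$$

**Lemma 1.** Let $t\ge4$.

(i) If $w\le1/2$, then $\mu(A)\le p\,\mathbb EY$ and $\mathbb EY\le e^{-(0.449t-1.39)w}\le1$.

(ii) If $w>1/2$, then $\mu(A)\le2.2\,p\,e^{-0.224t}\le0.9p$.

*Proof.* (i) We have $\Pr(L_1>x)\le e^{-x}/2$ for every real $x$. Conditioning on $h$ gives the first claim. By (11), $\mathbb EY\le e^{-t(\sqrt{1+w}-1)}/(1-w)$. On $[0,1/2]$ we have $\sqrt{1+w}-1\ge0.449w$ and $-\log(1-w)\le1.39w$.

(ii) By (F2), $\mu(A)=\mathbb Eg(\sum a_j^2\mathcal E_j)$, where $g(x)=\Pr(Z_1>t/\sqrt{2x})$. Since $g'(x)=\frac t{4\sqrt\pi}x^{-3/2}e^{-t^2/(4x)}$, the function $g$ is convex up to $x_0=t^2/6$ and concave afterwards. Also $g'(x_0)\le0.463/t^2$.

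Continue $g$ along its tangent beyond $x_0$. The resulting function $\tilde g$ is convex and increasing, vanishes at $0$, and satisfies $g\le\tilde g\le g+g'(x_0)(x-x_0)_+$.

The vector $(a_j^2)$ is majorized by $(2/3,1/3,0,\dots)$. The tail of $\frac23\mathcal E_1+\frac13\mathcal E_2$ is $2e^{-3x/2}-e^{-3x}$, at most twice that of $\frac23\mathcal E_1$. Hence (F3) gives, for $t\ge4$,
$$\mu(A)\le2\,\mathbb E\tilde g(\tfrac23\mathcal E_1)\le e^{-t\sqrt{3/2}}+0.618\,t^{-2}e^{-t^2/4}\le1.1\,e^{-t\sqrt{3/2}}.\qquad\blacksquare$$

*Proof of Proposition 1.* By (F2), $\Pr(|\langle a,L\rangle|\le t)$ is concave in $t$. For $t\ge4$ it is at least $1-e^{-t}$, by Lemma 1.

For $t=2/\sqrt3$ we have $x_0<1$ and $g'(1)<0.12<g(1)<0.21$. The tangent to $g$ at $1$ therefore lies above $g$ at $0$ and on $[x_0,\infty)$, and by convexity also on $[0,x_0]$. Thus $\mu(A)\le g(1)$, and $\Pr(|\langle a,L\rangle|\le t)\ge0.58>t/2$.

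Concavity now gives the lower bound $\psi(t)$ for all $t$. Apply (F1) to the slabs $|\langle a_i,x\rangle|\le t_i$. The upper bound in (3) comes from the cube $[-t,t]^{\lfloor m/2\rfloor}$. $\blacksquare$

*Proof of Corollary 1.* Write $r=2\sin(\phi/2)$. Since $r\le1$, we have $\sin\phi\ge\sqrt3r/2$. Rotating $c_0$ by $\phi$ away from the $i$th coordinate vector gives a unit vector $s$ with $|s-c_0|=r$ and $s_i\le c_{0i}-(1-c_{0i}^2)\sin\phi$. Summing the inequalities $d_i\le\tau s_i$ over $i$ gives
$$C\ge\tfrac{\sqrt3}2(T-1)\tau r.\tag{12}$$
Maximizing over $\lambda$ then bounds (4) by $V_{T-1}(\sqrt3e)^{1-T}/(2\sqrt T)$, which gives the figure quoted in Section III-A.

For $0<y\le\tau r/\lambda$, put $d'=d+\frac{\lambda y}{\tau r}(\tau c_0-d)$. Its margin is at least $y$, because each $t_i$ is linear in $d$. Since $\tau c_0\ge d\ge0$, we have $\|\tau c_0-d\|_1\le C$. Comparing the densities of $d+\lambda L$ and $d'+\lambda L$ yields
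$$PL\ge e^{-Cy/(\tau r)}W_K(y).$$
Choose $y\in(0,\tau r/\lambda]$ to maximize $(y/2)^je^{-Cy/(\tau r)}$. Then $y\le j\tau r/C\le2/\sqrt3$ by (12), so $W_K(y)\ge(y/2)^m\ge(y/2)^j$. The maximum is at least the value at $\tau r/\lambda$, which is (5). $\blacksquare$

### B. Proof for Theorem 1

In case (A) we use only $t\ge5$ and $\theta\le0.01$. In case (B) we enlarge $t(M)$ finitely many times, and implicit constants depend only on $M$. These hypotheses persist when $m$ decreases.

Every $t$-cell with at most $m$ faces has measure at least $\mu_0$. Here $\mu_0=0.99$ in (A), by Lemma 1 and the union bound, and $\mu_0=e^{-2M}$ in (B), by (3).

For a cell $P$, attach the index $i$ to the notation of Lemma 1 for its $i$th face. Let $P_i$ be the cell with that face omitted. We first show that the faces of a worst cell are close to distinct signed coordinate directions. We then show that the measure is strictly convex there.

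**Lemma 2.** Suppose $P$ minimizes $\mu$ among $t$-cells with $m$ faces in $\mathbb R^T$, and $\mu(A_i\cap P_i)\ge p\,\mu(P_i)$ for every $i$. Then the $\mathbf e_i$ are distinct and $|v_i|\le R/t$. Here $R=0.35$ in (A), and $R$ depends only on $M$ in (B).

*Proof.* Fix $i$ and drop it from the face notation. Since $\mu(A)\ge\mu_0p$, Lemma 1 excludes $w>1/2$ and gives
$$w\le\frac{\log(1/\mu_0)}{0.449t-1.39}\le0.012.$$

Let $L'$ be the projection of $L$ onto $\mathbf e^\perp$. Then
$$\mu(A\cap P_i)=\mathbb E\int_h^\infty\tfrac12e^{-|s|}\,1_{P_i}(L'+s\mathbf e)\,ds.\tag{13}$$
This is positive, so no other face has the same hyperplane. The integrand is therefore almost surely continuous at $s=h$, and dominated convergence lets us differentiate through $h$. Write its value there as $pY\omega$, where $0\le\omega\le1$.

By (F4), $\varphi(s)=\mu(P_i\cap\{\langle n,x\rangle>s\})$ is log-concave. At $s_0=t|n|$ we have $\mu_0p\le\varphi(s_0)\le p$ and $-\varphi'(s_0)=p\,\mathbb E[Y\omega]$. In (A), $\varphi(0)\ge0.49$, so
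$$-\frac{\varphi'(s_0)}{\varphi(s_0)}\ge\frac{t+\log0.98}{t|n|}\ge0.99.$$
In (B), $\varphi(-s_0)\ge\mu_0-p\ge\mu_0/2$, so the same ratio is at least $1/3$. Since $\mathbb EY\le1$, the number $\bar\omega=\mathbb E_v\omega$ is at least $0.98$ in (A) and $\mu_0/3$ in (B).

By minimality, the gradient of (13) in $v$ vanishes:
$$\mathbb E_v\big[\omega\,(L'-tv/|n|)\big]=0.$$
This is a weighted form of the classical condition that a minimal circumscribed polyhedron touches the ball at the centroids of its faces. It says that $\bar\omega(tv/|n|-\mathbb E_vL')=\operatorname{Cov}_v(\omega,L')$. Using $\operatorname{Var}_v\omega\le\bar\omega(1-\bar\omega)$, Cauchy–Schwarz and (11), we obtain
$$0.589\,t|v|\le\Big(\frac t{|n|}-\frac2{1-w}\Big)|v|\le\sqrt{\Lambda(0.012)\,(1/\bar\omega-1)}.$$
The right side is below $0.206$ in (A) and bounded in (B). Hence $|v|\le R/t$.

Finally, suppose $\mathbf e_i=\mathbf e_j$ with $i\ne j$. Integrating along this coordinate gives
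$$\mu_0p\le\mu(A_i\setminus A_j)\le p\,\mathbb E|Y_i-Y_j|.$$
But $\mathbb EY\ge1-tw/2$ and $\mathbb EY^2\le1/(1-4w)$, so $\mathbb E(Y-1)^2\le tw+4w/(1-4w)$. This is below $0.05$ in (A) and is $O(1/t)$ in (B), a contradiction. $\blacksquare$

Put $\delta=R/t$. In both cases we may assume $\delta\le0.07$ and $t-2R\ge4$. Fix distinct signed coordinate vectors $\mathbf e_1,\dots,\mathbf e_m$, and let $\mathcal D$ be the set of $v=(v_i)$ with $v_i\perp\mathbf e_i$ and $|v_i|\le\delta$. Define
$$g_i(x)=t|n_i|-\langle n_i,x\rangle,\qquad F(v)=\mu\{g_i\ge0\text{ for all }i\}.$$

**Lemma 3.** The function $F(v)-\frac12\gamma pt\sum|v_i|^2$ is convex on $\mathcal D$, with $\gamma=0.3$ in (A) and some $\gamma>0$ in (B). In (A), one may take $\gamma=1-o(1)$ as $t\to\infty$ and $\theta\to0$.

*Proof.* Let $\chi$ be smooth and nondecreasing, equal to $0$ below $-\varepsilon$ and to $1$ above $0$. Then $F_\varepsilon=\mathbb E\prod_i\chi(g_i)$ tends to $F$ pointwise. Write $\chi_i'=\chi'(g_i)$, and let $\Pi_i,\Pi_{ij}$ be the product with the indicated factors omitted.

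Dots denote derivatives in a direction $(u_i)$ with $u_i\perp\mathbf e_i$. Thus
$$\dot g_i=\langle u_i,tv_i/|n_i|-x\rangle,\qquad\ddot g_i\ge t|u_i|^2/|n_i|^3.$$
Differentiate $F_\varepsilon$ twice, and integrate the term containing $\chi''(g_i)$ by parts along $\mathbf e_i$. In that direction, $\dot g_i$ is constant and the logarithm of the Laplace density has slope $\pm1$. Hence
$$\ddot F_\varepsilon\ge\sum_i\mathbb E\big[\chi_i'(\ddot g_i\Pi_i-\dot g_i^2)\big]+\sum_{i\ne j}\mathbb E\big[\chi_i'\chi_j'\Pi_{ij}\,(\dot g_i\dot g_j-\langle n_j,\mathbf e_i\rangle\dot g_i^2)\big].$$
Add the last parentheses for $(i,j)$ and $(j,i)$. If $\mathbf e_j=-\mathbf e_i$, the sum is $(\dot g_i+\dot g_j)^2\ge0$. Otherwise it is at least $-(1+\delta)(\dot g_i^2+\dot g_j^2)$. By homogeneity, it suffices to take $|u_i|=1$ and bound from below
$$t(1+\delta^2)^{-3/2}I_1-I_2-(1+\delta)I_3,\tag{14}$$
where
$$I_1=\mathbb E[\chi_i'\Pi_i],\qquad I_2=\mathbb E[\chi_i'\dot g_i^2],\qquad I_3=\sum_{j:\,\mathbf e_j\perp\mathbf e_i}\mathbb E[\chi_i'\chi_j'\dot g_i^2].$$

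Since $\chi'$ is a probability density, these are averages of integrals over levels $g_i,g_j\in[-\varepsilon,0]$. We estimate them at level $0$. Other levels shift the offsets $t|n_i|$ by at most $\varepsilon$, which changes the explicit bounds below by $o(1)$ as $\varepsilon\to0$, uniformly on $\mathcal D$.

*The term $I_1$.* On $g_i=0$, write $x=x'+h_i\mathbf e_i$, with $x'\perp\mathbf e_i$ and $h_i=t|n_i|-\langle v_i,x'\rangle$. Then
$$g_j=t|n_j|-t|n_i|\langle n_j,\mathbf e_i\rangle-\big\langle n_j-\langle n_j,\mathbf e_i\rangle v_i,\ x'\big\rangle.$$
If $\mathbf e_j\perp\mathbf e_i$, the constant term divided by the norm of the gradient is at least
$$t\,\frac{1-\delta\sqrt{1+\delta^2}}{1+\delta^2}\ge t-2R.$$
For $\mathbf e_j=-\mathbf e_i$, and for $h_i$ itself, this ratio is at least $t/\delta$. So $h_i$ and all $g_j$ are nonnegative on an intersection $S$ of at most $m$ symmetric slabs of half-width $t-2R$. The symmetry of $S$, (F1) and Lemma 1 give
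$$I_1\ge\tfrac12e^{-t|n_i|}\,\mathbb E\big[e^{\langle v_i,L'\rangle}1_S\big]\ge p\,e^{-R\delta/2}(1-2pe^{2R})^m.$$

*The term $I_2$.* By (11), $|\mathbb E_{v_i}\dot g_i|\le t|v_i|\le R$. Hence
$$I_2\le p\,\mathbb EY_i\cdot\mathbb E_{v_i}\dot g_i^2\le(2.03+R^2)\,p.$$

*The term $I_3$.* Write $x=\xi\mathbf e_i+\zeta\mathbf e_j+x''$, with $x''$ orthogonal to both coordinates. Put $\sigma=\langle v_i,\mathbf e_j\rangle$, $\sigma'=\langle v_j,\mathbf e_i\rangle$ and $H_i=t|n_i|-\langle v_i,x''\rangle$, and define $H_j$ likewise. Solving $g_i=g_j=0$ gives
$$\zeta=\frac{H_j-\sigma'H_i}{1-\sigma\sigma'},\qquad\xi+\zeta=\frac{(1-\sigma')H_i+(1-\sigma)H_j}{1-\sigma\sigma'},$$
with Jacobian factor $1/(1-\sigma\sigma')$. The two coefficients in the second formula are positive, and their sum lies between $2/(1+\delta)$ and $2/(1-\delta)$. Therefore
$$\tfrac14e^{-|\xi|-|\zeta|}\le p^2e^{2R}e^{\langle z,x''\rangle}$$
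for a fixed vector $z$ with $|z|\le2\delta/(1-\delta)\le0.151$.

On this set, $\dot g_i$ is affine in $x''$. Its constant term has absolute value at most $R+1.08t|\langle u_i,\mathbf e_j\rangle|$, and its gradient has norm at most $1.076$. By (11),
$$\mathbb E_z\dot g_i^2\le2.5+\big(R+0.34+1.08t|\langle u_i,\mathbf e_j\rangle|\big)^2.$$
The Jacobian factor times $\mathbb Ee^{\langle z,L\rangle}$ is at most $1.03$, and $\sum_j\langle u_i,\mathbf e_j\rangle^2\le2$. Thus
$$I_3\le1.03\,e^{2R}p\,\big[\theta\,(2.5+2(R+0.34)^2)+4.67\,t^2p\big].$$

In (A), $t^2p\le0.0843$, so (14) is at least $(0.94t-2.16-0.96)p\ge0.3pt$. If also $t\to\infty$ and $\theta\to0$, it is at least $(1-o(1))pt$. In (B), $I_1/p$ is bounded away from $0$ and $I_2,I_3=O(p)$. Letting $\varepsilon\to0$ proves all three claims. $\blacksquare$

*Proof of Theorem 1.* After a signed permutation, the $\mathbf e_i$ consist of both signs of $k$ coordinates $y$ and the positive sign of $l$ coordinates $z$. By Lemma 3, $F$ has a unique minimizer on $\mathcal D$. It is therefore fixed by every signed permutation that preserves the set $\{\mathbf e_i\}$.

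Reflections show that no $v_i$ has a component along a $y$ coordinate or an unused coordinate. The symmetries act transitively on pairs consisting of a $y$ face and a $z$ coordinate. They also act transitively on pairs consisting of a $z$ face and another $z$ coordinate. So the minimizer has the form (6).

Let $\Psi_m$ be the least of these minima over $2k+l=m$, and let $\Psi_0=1$. Adding a face normal to a new coordinate shows that $\Psi_m\le(1-p)\Psi_{m-1}$.

We show by induction that every $t$-cell with $m$ faces has measure at least $\Psi_m$. Fix $T$ and take a minimizing cell $P$, which exists by compactness. If $\mu(A_i\cap P_i)<p\,\mu(P_i)$ for some $i$, then
$$\mu(P)>(1-p)\mu(P_i)\ge(1-p)\Psi_{m-1}\ge\Psi_m.$$
Otherwise Lemma 2 gives $\mu(P)=F(v)$ with $v\in\mathcal D$. Then $\mu(P)\ge\Psi_m$, and equality forces the form (6).

Every set (6) is a $t$-cell, so $\Psi_m$ equals the right side of (7). The minimizer uses $k+l<K$ coordinates, so Section II-B approximates it in each dimension $T\ge K$. $\blacksquare$

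### C. Proof for Theorem 2

For given $(k,l)$, put $B_l=F(0)=(1-2p)^k(1-p)^l$. Since $(1-p)^2-(1-2p)=p^2$, we have $B_{l+2}-B_l\ge(1-\theta)p^2$.

Differentiate $F$ at $0$ as in (13). By symmetry, the derivative in $v_i$ vanishes along $y$ coordinates and unused coordinates. Along a $z$ coordinate, its absolute value is at most $p\,|\mathbb E[L_1;L_1\le t]|=(t+1)p^2$. Hence $|\nabla F(0)|^2\le lm(t+1)^2p^4$.

Lemma 3 gives $F\ge F(0)-|\nabla F(0)|^2/(2\gamma pt)$, and so
$$\min_{\mathcal D}F-B_{l\bmod2}\ge p^2\Big[(1-\theta)\Big\lfloor\frac l2\Big\rfloor-\frac l2\cdot\frac{\theta(t+1)^2}{\gamma t}\Big].\tag{15}$$

In (i), we have $\theta t\le1/8$, $t\ge5$ and $\gamma=0.3$. For $l\ge2$ the bracket is at least $0.33l-0.3l>0$. Thus the minimizer has $l\le1$, which gives (8) and (9).

In (ii), first let $Kte^{-t}\le2-\eta$. For large $t$, condition (A) holds, $\theta t\le1-\eta/2$ and $\gamma=1-o(1)$. Since $l$ is even, the bracket is positive for $l\ge2$, and (8) follows.

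Now let $Kte^{-t}\ge2+\eta$. Taking products with $[-t,t]$ reduces the claim to the least such odd $K$. Put $k=(K-3)/2$ and $\vartheta=2kp/(1-2p)$, so that $\vartheta t\to1+\eta/2$.

Consider $Q_{k,2}(p,0)$. Given $z_1,z_2$, each constraint on $|y_i|$ has probability
$$\Big(1-e^{-t\sqrt{1+2p^2}-p(z_1+z_2)}\Big)_+\le(1-2p)\exp\Big(\frac{2p\,(tp^2+pz_1+pz_2)}{1-2p}\Big).$$
For small $s>0$,
$$\mathbb E[e^{sL_1};L_1\le t]=\frac1{1-s^2}-\frac{pe^{st}}{1-s}\le1-p-pts+2s^2.$$
Taking $s=\vartheta p$ and using $\vartheta\to0$, we obtain
$$\mu\big(Q_{k,2}(p,0)\big)\le(1-2p)^k\big[1-2p+(1-\vartheta t+o(1))p^2\big]<(1-2p)^{k+1}.\qquad\blacksquare$$

### D. Proof for Theorem 3

In this part $n=m-1$ and $G=\Pr(\max_i(Z_i-\bar Z)\le s)$. Conditioning in (F2) produces unequal random variances. We therefore need a Gaussian bound whose logarithm is affine in their sum.

**Lemma 4.** There is an absolute constant $s_*>0$ with the following property. For $m\ge3$ and $0<s\le s_*$, there is $\kappa=\kappa(m,s)$ such that every centered Gaussian vector $X$ in $\mathbb R^m$ satisfies
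$$\Pr(\max_iX_i\le s)\ge G\exp\Big(-\frac{1-\kappa}2\big(\mathbb E|X|^2-n\big)\Big).\tag{16}$$

*Proof.* Let $H=\mathbf 1^\perp$ and $\Delta=\{y\in H:\max y_i\le s\}$. The standard Gaussian measure of $H$ gives $\Delta$ mass $G$. Let $\nu$ be this measure conditioned on $\Delta$. It is log-concave.

By permutation symmetry, $\mathbb E_\nu y=\mathbb E_\nu|y|^2y=0$, and the covariance of $\nu$ is $\kappa I$ on $H$ for some $\kappa>0$. The density of $\nu$ on $\Delta$ decreases with $|y|$. So $\mathbb E_\nu|y|^2$ is at most its value $s^2mn/(m+1)$ under the uniform law, and $\kappa\le s^2$. We assume $\kappa\le1/2$.

*Step 1: removing small eigenvalues.* Write $X=X^0+\bar X\mathbf 1$ with $X^0\in H$. Let $\sigma_1,\dots,\sigma_n$ be the eigenvalues of the covariance of $X^0$ on $H$. Then $\mathbb E|X|^2=\sum\sigma_j+m\operatorname{Var}\bar X$.

The function $f(y)=\Pr(X\le s\mathbf 1+y)$ is log-concave, nondecreasing, and positive near $0$. A supergradient of $\log f$ at $0$ is nonnegative. Hence there is a probability vector $\pi$ with $f\le f(0)$ on $\pi^\perp$.

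Let $N$ be an independent centered Gaussian vector in $H$, whose covariance has the same eigenvectors and eigenvalues $(1/4-\sigma_j)_+$. Put $X'=X+N-\langle\pi,N\rangle\mathbf 1$. Since $X'-X\in\pi^\perp$,
$$\Pr(\max X_i\le s)\ge\Pr(\max X_i'\le s).$$

The vector $U=X^0+N$ has covariance $A^{-1}$ on $H$, with eigenvalues $\sigma_j'=\max(\sigma_j,1/4)$. By Gaussian regression,
$$X'=U+(\langle w,U\rangle+\xi)\mathbf 1,$$
where $w\in H$ and $\xi$ is a centered Gaussian independent of $U$. Comparing variances gives $|w|^2/4\le\operatorname{Var}\bar X+1/4$. Put $u=\langle w,y\rangle/s$ and $\omega=\mathbb E_\nu u^2\le|w|^2$. Then
$$\operatorname{Var}\bar X\ge(\omega-1)_+/4.\tag{17}$$

*Step 2: a projective change of variables.* Fix absolute constants $b=1/(64C_1)$ and $\varepsilon=\exp(-\frac12-\frac1{2b})$. Define
$$D=\{z\in H:\max z_i+\langle w,z\rangle\le s\},\qquad\Gamma(y)=\frac y{\max(1+u,\varepsilon)}.$$
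For $y\in\Delta$ we have $\max y_i+\langle w,y\rangle\le s(1+u)$, so $\Gamma(\Delta)\subset D$. The map $\Gamma$ preserves rays and is strictly increasing on each, so it is injective. Its Jacobian $J$ is $(1+u)^{-m}$ where $1+u>\varepsilon$, and $\varepsilon^{-n}$ where $1+u<\varepsilon$.

Put $q=\mathbb E_\nu\langle A\Gamma(y),\Gamma(y)\rangle$. For $\rho>0$, the substitution $z=\rho\Gamma(y)$ and Jensen's inequality give
$$\Pr(U\in\rho D)\ge B\rho^ne^{-q(\rho^2-1)/2},$$
where
$$\log B=\log G-\tfrac12\sum\log\sigma_j'+\mathbb E_\nu\log J+\tfrac12(\kappa n-q).\tag{18}$$

*Step 3: averaging over $\xi$.* For small $s_*$ we have $q\le4\kappa n/\varepsilon^2\le n/20$. If $0\le a\le1/20$, the function $\rho^2e^{-a(\rho^2-1)}$ is convex on $[0,2]$, because $2-10a\rho^2+4a^2\rho^4\ge0$ there. Take $a=q/n$ and raise it to the power $n/2\ge1$. It follows that $\rho^ne^{-q(\rho^2-1)/2}$ is convex on $[0,2]$. It equals $0$ at $0$ and $1$ at $1$, so it is at least $2$ at $2$.

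Now $\rho=1-\xi/s$ is symmetric about $1$. For $\rho>0$, the event $\max X_i'\le s$ is $U\in\rho D$. Pair $\rho$ with $2-\rho$, using convexity on $[0,2]$ and $\rho D\supset2D$ for $\rho>2$. This gives $\Pr(\max X_i'\le s)\ge B$.

*Step 4: estimating $B$.* Almost everywhere,
$$\tfrac1m\log J\ge-u+\tfrac14\min(u^2,1)-bu^2.$$
Where $1+u>\varepsilon$, this follows from $u-\log(1+u)\ge\frac14\min(u^2,1)$. Elsewhere it follows from $\frac nm\log\frac1\varepsilon\ge\frac14+\frac1{4b}$.

By (F4) and the Paley–Zygmund inequality, $\nu(u^2\ge\omega/2)\ge1/(4C_1)$. Thus $\mathbb E_\nu\min(u^2,1)\ge8b\min(\omega,1)$. Together with (17) and $\mathbb E_\nu u=0$, this gives
$$\mathbb E_\nu\log J+\frac{1-\kappa}2m\operatorname{Var}\bar X\ge m\Big[2b\min(\omega,1)-b\omega+\frac{(\omega-1)_+}{16}\Big]\ge bm\omega.\tag{19}$$

Since $\varepsilon$ is fixed, there is an absolute $C_2$ with $\max(1+u,\varepsilon)^{-2}\le1-2u+C_2u^2$ for all real $u$. Using $\mathbb E_\nu u|y|^2=0$, we get
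$$q\le\kappa\operatorname{tr}A-2\,\mathbb E_\nu\big[u\langle(A-I)y,y\rangle\big]+C_2\,\mathbb E_\nu\big[u^2\langle Ay,y\rangle\big].$$
If $\ell$ is a coordinate in an eigenbasis of $A$, then (F4) gives $|\mathbb E_\nu u\ell^2|\le\kappa\sqrt{C_1\omega}$ and $\mathbb E_\nu u^2\ell^2\le C_1\kappa\omega$. Also $1/\sigma_j'\le4$. Hence, for an absolute $C_3$,
$$q\le\kappa\sum_j\big[1/\sigma_j'+C_3(1/\sigma_j'-1)^2+C_3\omega\big].\tag{20}$$

By (18)–(20), the quantity $2\log(B/G)+(1-\kappa)(\mathbb E|X|^2-n)$ is at least
$$(2b-C_3\kappa)m\omega+\sum_j\big[f_1(\sigma_j)-\kappa f_2(\sigma_j)\big],$$
where, with $\sigma'=\max(\sigma,1/4)$,
$$f_1(\sigma)=\sigma-1-\log\sigma',\qquad f_2(\sigma)=\sigma+1/\sigma'-2+C_3(1/\sigma'-1)^2.$$
The function $f_1$ is continuous and positive on $[0,\infty)\setminus\{1\}$, and is at least $\log4-1$ on $[0,1/4]$. At $1$, both functions vanish to exactly second order. Both grow linearly at infinity. So $f_2/f_1$ is bounded by an absolute constant. For small $s_*$, every term above is therefore nonnegative, which proves (16). $\blacksquare$

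*Proof of Theorem 3.* Take $t_*=s_*$ and $s=t\sqrt{n/(2m)}$. For a $t$-cell with normals $a_i$, put $X_i=\sqrt{n/(2m)}\,\langle a_i,L\rangle$. Then $\mathbb E|X|^2=n$, and $X$ is a centered Gaussian vector given the exponentials in (F2). Apply (16) conditionally and then use Jensen's inequality. The cell has measure at least $G$.

For the reverse inequality, let $b_i=\sqrt{m/n}\,(\mathbf e_i-\mathbf 1/m)$, where the $\mathbf e_i$ are the standard basis of $\mathbb R^m$. Take $a_i=(b_i,\dots,b_i)/\sqrt k\in\mathbb R^{mk}$. As $k\to\infty$, the central limit theorem shows that $X$ converges in law to $(Z_i-\bar Z)_i$. The measures of these cells tend to $G$, so $W_K(t)=G$. $\blacksquare$
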